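# For log-concave densities on the line, equal cell distortions cost at most one quantization level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar Gersho quantizer is one whose codecells all carry exactly the same distortion. We compare such quantizers with optimal ones at finite levels, for $r$-th power distortion with $r>1$. Our main result is that, for every log-concave density and every $n$, the Gersho quantizer with $n+1$ levels has smaller distortion than every quantizer with $n$ levels. If a density $h$ has $h^{-1/\alpha}$ convex for some $\alpha>r+1$, then $\lceil 6\alpha/(\alpha-r-1)\rceil$ additional levels suffice. For unimodal densities with a finite moment of order greater than $r$, $O(\log n)$ additional levels suffice. Examples show that the orders $1/(\alpha-r-1)$ and $\log n$ cannot be improved. These results answer Kreitmeier's question on the rate of convergence and, for log-concave densities, his question on the monotonicity of the distortion.

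## 1. Introduction and notation

Fix $r>1$ and put $m=r+1$. Let $h$ be a probability density on $\mathbb R$ with finite $r$-th moment, which is positive on an open interval $S$ and vanishes outside its closure. The optimal $n$-th quantization error is
$$D_n=\min\Big\{\int \operatorname{dist}(x,A)^r h(x)\,dx:\ A\subset\mathbb R,\ 1\le \operatorname{card}A\le n\Big\}.$$
The minimum is attained [7, Theorem 4.12]. We call $A$ a codebook and its elements codepoints. If
$$\int |x|^{r+\delta}h(x)\,dx<\infty\quad\text{for some }\delta>0,\tag{1}$$
then Zador's theorem [7, Theorem 6.2] states that
$$n^rD_n\to C_0=Q(r)\Big(\int h^{1/m}\Big)^{m},\qquad Q(r)=2^{-r}/m .$$

Panter and Dite [12] and Gersho [6] pointed out that, at high rates, the codecells of an optimal quantizer should carry nearly equal distortions. Rigorous asymptotic versions of this principle are given in [4] and [8]. Kreitmeier [10] turned it into a rule for constructing quantizers. To state the rule, define the *moment* of an interval $I$ by
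$$W(I)=\min_{c\in\mathbb R}\int_I|x-c|^rh(x)\,dx .$$
It increases with $I$ and is superadditive on disjoint subintervals.

**Definition 1.1** ([10]). An *$n$-level Gersho quantizer* is a partition of $\mathbb R$ into $n$ intervals of equal moment, called codecells, each of which is mapped to the point $c$ that attains its moment.

Under our assumptions there is exactly one such quantizer for each $n$, up to the assignment of endpoints [10, Proposition 2.5]. We write $D_n^G$ for its distortion and $\varepsilon_n=D_n^G/n$ for the common moment. Codecells are identified with their intersections with $S$.

The main theorem of [10] states that $n^rD_n^G\to C_0$ if $C_0<\infty$ and $h$ is weakly unimodal. The latter means that $h$ is continuous on its support and that $\{h\ge l\}$ is a compact interval for all small $l>0$. This gives no information at any given level, and two questions in that direction were left open:

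- Is $D_{n+1}^G\le D_n^G$? See [10, Remark 2.7].
- Is $n^rD_n^G-C_0=O(\log n/n)$ for weakly unimodal densities? See [10, Remark 4.7]. Fort and Pagès [5] had obtained this rate for optimal quantizers of three special families of distributions.

We measure the cost of equal cell distortions by the number of levels needed to make up for it.

**Definition 1.2.** The *excess* at level $n$ is $K_n=\inf\{k\ge0: D_{n+k}^G\le D_n\}$.

Our main result (Theorem 3.3) is that for every log-concave density
$$D_1^G= D_1>D_2^G\ge D_2>D_3^G\ge D_3>\cdots .$$
Thus $K_n\le1$, whatever the level, the exponent $r>1$ and the log-concave density may be. Section 4 describes what happens outside this class. The following table summarizes the results.

| Assumption on $h$ | Excess | Sharpness |
|---|---|---|
| log-concave | $K_n\le1$ | equality for the exponential density, $r=2$, $n\ge2$ |
| $h^{-1/\alpha}$ convex, $\alpha>m$ | $K_n\le\lceil 6\alpha/(\alpha-m)\rceil$ | Pareto densities need order $1/(\alpha-m)$ as $\alpha\downarrow m$, for large $n$ |
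| unimodal, with (1) | $K_n=O(\log n)$ | one such density has $K_n\ge\log n$ infinitely often |

In the last class the rate $O(\log n/n)$ holds. For weakly unimodal densities with only $C_0<\infty$, no rate of convergence holds at all (Theorem 4.5).

Several of our tools have well-known origins. Section 2 uses the compander coordinate of [12], together with the description of log-concavity by a concave profile, cf. Bobkov [1]. The densities in the second row belong to Borell's convex measures [2]. Step 1 of Lemma 3.2 is a classical moment comparison, cf. [9]. Comparing a simple rule that has one more unit of resource with an optimal rule is a device familiar from Bulow and Klemperer [3]. From [10] our proofs use only existence and uniqueness.

## 2. Codecells and codebooks in the compander coordinate

Multiplying $h$ by a constant multiplies $W$, $D_n$, $D_n^G$ and $C_0$ by that constant and changes no codecell. We therefore drop the condition $\int h=1$ when convenient. We call $h$ *normalized at level $n$* if $\varepsilon_n=2/m$. This is the moment of an interval of length $2$ on which $h=1$. Put
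$$g=h^{1/m},\qquad \ell(B)=\int_Bg(x)\,dx,\qquad L=\ell(\mathbb R).$$

In this section we assume that one of the following holds:

- $h$ is log-concave, and $\kappa=1$;
- $h^{-1/\alpha}$ is convex on $S$ for some $\alpha>m$, and $\kappa=1-m/\alpha$.

In both cases $1/g$ is convex on $S$. Also $L<\infty$, because $h$ decays exponentially in the first case and is $O(|x|^{-\alpha})$ in the second. The map $x\mapsto s=\ell((-\infty,x])$ is a $C^1$ diffeomorphism of $S$ onto $(0,L)$. Let $x(s)$ be its inverse and define
$$P(s)=g(x(s)),\qquad v(s)=-P'(s)/P(s).$$
Here and below, derivatives are taken from the right.

Since $v(s)=(1/g)'(x(s))$, the function $v$ is nondecreasing. Moreover, $P^\kappa$ is concave. Indeed, its derivative is the value at $x(s)$ of $(\log g)'$ in the first case and of $-\frac{\kappa}{1-\kappa}(h^{-1/\alpha})'$ in the second. As $P^\kappa$ is positive on $(0,L)$, concavity gives
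$$-\frac1{\kappa s}\le v(s)\le\frac1{\kappa(L-s)} .\tag{2}$$

We begin with an auxiliary bound for a single cell. For symmetric log-concave densities and $r\le2$ it is contained in the moment-entropy inequalities of Madiman, Nayar and Tkocz [11].

**Lemma 2.1.** *Every interval $I\subset S$ satisfies $W(I)\le\frac2m(\ell(I)/2)^m$. In particular, if $h$ is normalized at level $n$, then each cell $I$ of the $n$-level Gersho quantizer has $\ell(I)\ge2$.*

*Proof.* Let first $I=[a,b]$ be compact. By the intermediate value theorem we can choose $c\in(a,b)$ such that $y(x)=|x-c|g(x)$ has the same maximum $Y$ on $[a,c]$ and on $[c,b]$. For $0<t\le Y$ let $x_-<c<x_+$ be the points nearest to $c$ at which $y=t$. Then
$$1/g(x_-)+1/g(x_+)=(x_+-x_-)/t.$$
By the Cauchy–Schwarz inequality and the convexity of $1/g$,
$$\ell([x_-,x_+])\ge\frac{(x_+-x_-)^2}{\int_{x_-}^{x_+}1/g}\ge\frac{2(x_+-x_-)}{1/g(x_-)+1/g(x_+)}=2t .$$
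Hence $\ell(I\cap\{y>t\})\le(\ell(I)-2t)_+$ for all $t>0$, and
$$W(I)\le\int_Iy^r\,d\ell\le\int_0^\infty rt^{r-1}(\ell(I)-2t)_+\,dt=\frac2m\Big(\frac{\ell(I)}2\Big)^m .$$
A general interval is an increasing union of compact ones. Their minimizing points stay bounded, so Fatou's lemma along a subsequence gives the assertion. ∎

Now we turn to codebooks. For $a,s\in(0,L)$ put
$$y_a(s)=|x(s)-x(a)|\,P(s)=\Big|\int_a^s\frac{P(s)}{P(u)}\,du\Big| .\tag{3}$$
Then $|x-x(a)|^rh(x)\,dx=y_a(s)^r\,ds$. Define
$$M(a,b)=\int_a^b\min(y_a,y_b)^r\,ds,\qquad T(a)=\int_0^ay_a^r\,ds .$$
These are the distortion between neighbouring codepoints $x(a)<x(b)$ and the distortion to the left of a smallest codepoint $x(a)$. Let $s^*\in(a,b)$ be given by $x(s^*)=(x(a)+x(b))/2$.

**Lemma 2.2.** *Let $\tilde P$ be positive and continuous on $[a,b]$. Assume that $P/\tilde P$ is nondecreasing on $[a,s^*]$ and nonincreasing on $[s^*,b]$. Define $\tilde y_a,\tilde y_b$ by the integral in (3) with $\tilde P$ in place of $P$, and $\tilde M(a,b)$ accordingly. Then $M(a,b)\ge\tilde M(a,b)$.*

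*Proof.* On $[a,s^*]$ we have $\min(y_a,y_b)=y_a\ge\tilde y_a$ by (3). On $[s^*,b]$ we have $\min(y_a,y_b)=y_b\ge\tilde y_b$. ∎

We also use the following observation. If a codebook is replaced by its nearest-point projection onto a compact interval, then no point of that interval gets farther from the codebook.

## 3. Gersho quantizers for log-concave distributions

Throughout this section $h$ is log-concave, so that $P$ is concave. Put
$$\theta=1-\frac2m\in(0,1),\qquad d_0=\frac2m+\frac\theta5=\frac15+\frac8{5m}<1 .$$

The idea of the proof is as follows. For a constant density we have $M(a,b)\ge b-a-2r/m$. Lemma 3.1 shows that this remains true up to an error which telescopes, so that the total error does not depend on the number of codepoints.

The tails cannot be treated in this way. For the density $e^{-|x|}/2$ and $r=2$ we have $C_0=9$ and $D_1=2<C_0/2^2$. Thus the number $C_0/(n+1)^r$ does not in general lie between $D_{n+1}^G$ and $D_n$. Lemma 3.2 shows that whenever a codebook gains from a tail, the outer Gersho cell on that side is long enough to compensate.

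**Lemma 3.1.** *If $1\le a<b\le L-1$, then*
$$M(a,b)\ge b-a-\frac{2r}m-\frac\theta5\big(v(b)-v(a)\big).$$

*Proof.* 1. Reduction to an affine profile.

Let $\tilde P$ be a supporting line of $P$ at $s^*$. Then $\tilde P\ge P>0$ on $(0,L)$. The superlevel sets of $P/\tilde P$ are intervals, and its maximum is at $s^*$. So Lemma 2.2 applies. The monotonicity of $P/\tilde P$ on both sides of $s^*$ also shows, for $\tilde v=-\tilde P'/\tilde P$, that
$$0\le\Delta:=\tilde v(b)-\tilde v(a)\le v(b)-v(a)\le2 ,$$
where the last inequality follows from (2). Put $\Lambda=(b-a)/2$. Since $2r/m=1+\theta$, it suffices to prove
$$2\Lambda-1-\theta-\tilde M(a,b)\le\theta\Delta/5 .\tag{4}$$
If $\tilde P$ is constant, then $\tilde M(a,b)=\frac2m\Lambda^m\ge2\Lambda-2r/m$, and (4) holds.

2. Computation for a nonconstant affine profile.

Now $\tilde P(s)$ is proportional to the distance $z$ from $s$ to the zero of $\tilde P$. Write the range of $z$ on $[a,b]$ as $[z_0e^{-\tau},z_0e^{\tau}]$. Then
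$$\Lambda=z_0\sinh\tau,\qquad \Delta=\frac{2\sinh\tau}{z_0},\qquad\min(\tilde y_a,\tilde y_b)=z\big(\tau-|\log(z/z_0)|\big).$$
Substituting $z=z_0e^{\pm u}$ and integrating term by term, we get
$$\tilde M(a,b)=2z_0^m\int_0^\tau(\tau-u)^r\cosh(mu)\,du=\frac2m(z_0\tau)^m\sum_{k\ge0}\tau^{2k}\prod_{j=1}^{2k}\frac m{m+j}.$$
The last sum increases with $m$. For $m=2$ it equals
$$\sum_{k\ge0}\frac{2^{2k+1}\tau^{2k}}{(2k+2)!}=\beta^2,\qquad\text{where }\beta=\frac{\sinh\tau}\tau .$$
Bernoulli's inequality gives $\frac2mt^m\ge t^2-\theta$ for $t\ge0$. Taking $t=z_0\tau=\Lambda/\beta$, we obtain
$$\tilde M(a,b)\ge\Lambda^2-\theta\beta^2.$$

3. Proof of (4).

Comparing Taylor coefficients gives $\beta^2-1\le\frac13\sinh^2\tau=\Lambda\Delta/6$. Put $p=\theta\Delta/6\le1/3$. By step 2, the left side of (4) is at most
$$\theta(\beta^2-1)-(\Lambda-1)^2\le p\Lambda-(\Lambda-1)^2\le p+\frac{p^2}4\le\frac{13}{72}\theta\Delta\le\frac{\theta\Delta}5 .\qquad∎$$

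**Lemma 3.2.** *Let $h$ be normalized at level $n\ge2$, and let $\ell_-$ be the $\ell$-measure of the leftmost cell of the $n$-level Gersho quantizer. Then*
$$T(w)>w-\ell_-+d_0\qquad\text{for all }w\in[1,L).$$

*Proof.* 1. We show that $T'\ge\min(1,mT/e)$ on $(0,L)$.

Let $c=x(w)$ and $f(\xi)=h(c-\xi)$ for $\xi\ge0$. The function $T$ is continuously differentiable, $T(0+)=0$, and
$$T(w)=\int_0^\infty\xi^rf(\xi)\,d\xi,\qquad T'(w)=\frac r{g(c)}\int_0^\infty\xi^{r-1}f(\xi)\,d\xi .$$
Choose $\lambda>0$ such that $\tilde f(\xi)=h(c)e^{-\lambda\xi}$ satisfies $\int\xi^{r-1}\tilde f=\int\xi^{r-1}f$. The ratio $f/\tilde f$ is log-concave and equals $1$ at $0$. So there is a finite $\xi_0$ such that $f\ge\tilde f$ before $\xi_0$ and $f\le\tilde f$ after it. Therefore $\int(\xi-\xi_0)\xi^{r-1}(f-\tilde f)\le0$, that is, $\int\xi^rf\le\int\xi^r\tilde f$. With $\rho=g(c)/\lambda$ we obtain
$$T'(w)=\Gamma(m)\rho^r,\qquad T(w)\le\Gamma(m)\rho^m=\rho\,T'(w).$$
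Stirling's lower bound gives $\Gamma(m)\ge\sqrt{2\pi/m}\,(m/e)^m\ge(m/e)^r$. Hence $T'(w)\le1$ implies $\rho\le e/m$, and the claim follows.

2. A lower bound for $\ell_-$.

Let $U(d)=\frac1md^m(1+d/2)^r$, which is convex on $[0,\infty)$. We claim that for $u\in[1,L)$ and $d\ge0$,
$$T(u)+U(d)<\frac2m\quad\Longrightarrow\quad\ell_->u+d .\tag{5}$$
The function $P(t)/t$ is nonincreasing. So for $0\le s\le d$ with $u+s<L$, formula (3) gives
$$y_u(u+s)\le\int_u^{u+s}\frac{u+s}t\,dt\le\int_u^{u+s}(1+u+s-t)\,dt\le s\Big(1+\frac d2\Big).$$
If $\ell_-\le u+d$, then the codepoint $x(u)$ would give the leftmost cell a distortion of at most $T(u)+U(d)$. The moment of this cell is $2/m$, which proves (5).

We need the two estimates
$$U(d)<\frac1{2m}\quad\text{for }d\le\frac12,\qquad\qquad U(d_0)<\frac2m .\tag{6}$$
The first follows from $mU(d)=d(d+d^2/2)^r$. For the second, $d_0<1$ and $m>2$ give
$$mU(d_0)\le\Big(\frac{3d_0}2\Big)^r\le e^{r(3d_0/2-1)}=\exp\Big(\frac{31}{10}-\frac{12}{5m}-\frac{7m}{10}\Big)\le e^{1/2}<2 .$$

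3. The case $T(w)\le3/(2m)$.

The function $t\mapsto t+U(d_0-t)$ is convex on $[0,3/(2m)]$. Since $0<d_0-3/(2m)\le1/4$, it is smaller than $2/m$ at both endpoints by (6). Hence it is smaller than $2/m$ at $t=T(w)$. Now (5) yields $\ell_->w+d_0-T(w)$.

4. The case $T(w)>3/(2m)$.

Choose $u<w$ with $T(u)=3/(2m)$. Using $T$ as the variable of integration, we get from step 1
$$w-T(w)\le u-\frac3{2m}+\int_{3/(2m)}^{e/m}\Big(\frac e{mt}-1\Big)dt=u-\frac em\log\frac32<u-\frac1m .$$
If $u<1$, then $w-T(w)+d_0<2\le\ell_-$ by Lemma 2.1. If $u\ge1$, then (5) and (6) with $d=1/2$ give
$$\ell_->u+\frac12>w-T(w)+\frac1m+\frac12\ge w-T(w)+d_0 ,$$
where the last inequality holds because $m\ge2$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $r>1$ and let $h$ be log-concave. For all $n\ge2$ and $k\ge1$,*
$$D_k>\Big(1+\frac{r(n-k-1)}n\Big)D_n^G .\tag{7}$$
*In particular, for every $n\ge1$,*
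$$D_{n+1}^G<D_n\le D_n^G\qquad\text{and}\qquad D_n>\Big(1-\frac rn\Big)D_n^G .$$
*Thus $K_n\le1$ for all $n$, and $D_n^G$ is strictly decreasing in $n$.*

*Proof.* Normalize $h$ at level $n$. Let $\ell_-$ and $\ell_+$ be the $\ell$-measures of the two outer Gersho cells. By Lemma 2.1,
$$\ell_\pm\ge2,\qquad L-\ell_--\ell_+\ge2(n-2).\tag{8}$$
Let $A$ be an optimal codebook with at most $k$ points. Its projection onto $[x(1),x(L-1)]$ consists of points $x(w_1),\dots,x(w_j)$, where $j\le k$ and $1\le w_1<\dots<w_j\le L-1$. We estimate the distortion of $A$ on three ranges of $s$.

On $(0,w_1)$ it is greater than $w_1-\ell_-+d_0$. If $w_1=1$, this holds because that number is negative. If $w_1>1$, then $A$ has no point to the left of $x(w_1)$. So the distortion is at least $T(w_1)$, and Lemma 3.2 applies.

By reflection, the distortion on $(w_j,L)$ is greater than $L-w_j-\ell_++d_0$.

On $[w_1,w_j]$, Lemma 3.1 and (2) show that it is at least
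$$\sum_{i=1}^{j-1}M(w_i,w_{i+1})\ge w_j-w_1-\frac{2r}m(k-1)-\frac{2\theta}5 .$$

We add the three bounds and use $d_0-\theta/5=2/m$ and (8). This gives
$$D_k>2(n-2)+\frac4m-\frac{2r}m(k-1)=\frac2m\big(n+r(n-k-1)\big).$$
Since $D_n^G=2n/m$, this is (7). The remaining assertions follow from the cases $k=n-1$ and $k=n$, together with the trivial relations $D_n\le D_n^G$ and $D_1=D_1^G$. ∎

Neither the one level nor the order $1/n$ of the relative loss can be improved.

**Proposition 3.4.** *Let $r=2$ and $h(x)=e^{-x}$ on $(0,\infty)$. There is a $c>0$ such that $D_n\le(1-c/n)D_n^G$ for all $n\ge2$. Hence $K_n=1$ for all $n\ge2$.*

*Proof.* Suppose that $D_2^G=D_2$. Then the threshold $t$ of the $2$-level Gersho quantizer is the midpoint of its codepoints. The right codepoint is $t+1$, so the left one is $t-1$. Put $p=e^{-t}$. The quantizer preserves the mean, so $t=2-2p$. Its distortion is $1-4p(1-p)$, and the right cell has moment $p$. Hence $1-4p(1-p)=2p$, which gives $p=(3-\sqrt5)/4=0.190\ldots$. But then $e^{-t}=e^{2p-2}=0.198\ldots$, a contradiction. Thus $D_2<D_2^G$.

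On the union of the last two cells of the $n$-level Gersho quantizer, $h$ is a multiple of a translate of itself. Replacing these two cells by an optimal pair lowers the distortion by $2\varepsilon_n(1-D_2/D_2^G)$. ∎

## 4. Gersho quantizers for heavy-tailed and unimodal distributions

We will twice use the following consequence of Fubini's theorem. If $\nu$ is a finite measure, $y\ge0$, and $\nu\{y\le t\}\le2Bt$ for $0<t\le1$, then
$$\int(1-y^r)\,d\nu\le\int_0^1rt^{r-1}\nu\{y\le t\}\,dt\le\frac{2r}mB .\tag{9}$$

The next theorem covers all Pareto and Student distributions with finite $r$-th moment.

**Theorem 4.1.** *Let $r>1$, and let $h^{-1/\alpha}$ be convex on $S$ for some $\alpha>r+1$. Then $D_N^G<D_n$ whenever $N\ge n+6\alpha/(\alpha-r-1)$.*

*Proof.* Normalize $h$ at level $N$, so that $L\ge2N$ by Lemma 2.1. Recall that $\kappa=1-m/\alpha$, and put $\sigma=2/\kappa$. We claim that
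$$D_n\ge L-2\sigma-\frac{2r}m\Big(n+\frac54+\frac1{2\kappa}\Big).\tag{10}$$
We may assume $L>2\sigma$. Project an optimal codebook onto $[x(\sigma),x(L-\sigma)]$ and add both endpoints. This divides $[\sigma,L-\sigma]$ into at most $n+1$ gaps $[a,b]$, and $D_n\ge\sum M(a,b)$.

A gap of length less than $1$ satisfies $b-a-M(a,b)\le 1\le2r/m$. For any other gap let $v_*=v(s^*)$. By (2), $|v_*|\le1/2$. Since $v$ is nondecreasing, Lemma 2.2 applies with $\tilde P(s)=e^{-v_*s}$. Here
$$\tilde y_a(a+s)=\frac{1-e^{-v_*s}}{v_*},\qquad\tilde y_b(b-s)=\frac{e^{v_*s}-1}{v_*},$$
with limits taken if $v_*=0$. For $t\le1$ the set $\{\min(\tilde y_a,\tilde y_b)\le t\}$ therefore has length at most
$$\frac1{v_*}\log\frac{1+v_*t}{1-v_*t}\le2t\Big(1+\frac{v_*^2}2\Big).$$
By (9), we get $b-a-M(a,b)\le\frac{2r}m(1+v_*^2/2)$.

Number the gaps of length at least $1$ with $s^*\le L/2$ from the left, by $i=0,1,\dots$. The $i$-th has $s^*\ge\sigma+i$, so $|v_*|\le(2+\kappa i)^{-1}$ by (2). The gaps with $s^*>L/2$ are treated symmetrically. Thus
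$$\sum v_*^2\le2\sum_{i\ge0}(2+\kappa i)^{-2}\le\frac12+\frac1\kappa ,$$
and (10) follows by summation. Finally, $D_N^G=2N/m$, $L\ge 2N$ and $2r/m>1$ give
$$D_n-D_N^G\ge\frac{2r}m\Big(N-n-\frac54-\frac9{2\kappa}\Big).$$
This is positive if $N-n\ge6/\kappa$. ∎

From now on we drop the assumptions of Section 2, but keep the notation $g,\ell,L$. We call $h$ *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right of it. It need not be bounded or continuous. Define $t_n>0$ by $\varepsilon_n=\frac2mt_n^m$, so that
$$n^rD_n^G=Q(r)(2nt_n)^m .\tag{11}$$

**Lemma 4.2.** *Let $h$ be unimodal and $0<g_1<g_2$. Put $E=\{x\in S:g_1\le g(x)\le g_2\}$ and $V=2\log(g_2/g_1)$. The set $S\setminus E$ consists of the interval $\{g>g_2\}$ and at most two intervals on which $g<g_1$. Let $W_E$ be the sum of their moments. Then for every $n$,*
$$n\le\frac{\ell(E)}{2t_n}+V+4+\frac{W_E}{\varepsilon_n},\qquad\qquad D_n\ge\frac{Q(r)\,\ell(E)^m}{(n+V)^r}.\tag{12}$$

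*Proof.* For an interval $I$ let $\omega(I)$ be the oscillation of $\log g$ on $I\cap E$, with the value $0$ if this set is empty. By unimodality, the sum of $\omega$ over disjoint intervals is at most $V$.

1. The first inequality.

Let $I\subset E$ be a Gersho cell of length $|I|$. Using its midpoint as codepoint shows that $|I|\sup_Ig\ge2t_n$. Hence
$$\ell(I)\ge2t_ne^{-\omega(I)}\ge2t_n(1-\omega(I)).$$
So at most $\ell(E)/(2t_n)+V$ cells lie in $E$. By superadditivity, at most $W_E/\varepsilon_n$ cells lie in the three intervals forming $S\setminus E$. At most four cells remain.

2. The second inequality.

Let $I$ be the nearest-neighbour cell of a codepoint $c$ of an optimal codebook, with $I\cap E\ne\emptyset$. Put $y(x)=|x-c|g(x)$. Let $g_-$ and $g_+$ be the infimum and supremum of $g$ on $I\cap E$. On $I\cap E\cap\{y\le t\}$ we have $|x-c|\le t/g_-$ and $g(x)\le\min(g_+,t/|x-c|)$. By integration, this set has $\ell$-measure at most $2t(1+\omega(I))$.

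Applying (9) and summing over the cells gives
$$D_n\ge\ell(E)-\frac{2r}m(n+V).$$
If $\ell(E)>0$, we may rescale $h$, and $g_1,g_2$ with it, so that $\ell(E)=2(n+V)$. Then this is the asserted inequality. ∎

**Theorem 4.3.** *Let $r>1$, and let $h$ be unimodal and satisfy (1). Then*
$$n^rD_n=C_0+O\Big(\frac{\log n}n\Big),\qquad n^rD_n^G=C_0+O\Big(\frac{\log n}n\Big),\qquad K_n=O(\log n),$$
*with constants depending on $h$ and $r$.*

*Proof.* Let $\int h=1$ and place the mode at $0$. Unimodality and (1) give $h(x)=O(|x|^{-m-\delta})$. Put $X=n^{m/\delta}$, and apply Lemma 4.2 with $g_1=1/(nX)$ and $g_2=n$. Then $V=O(\log n)$. Splitting the integrals at $|x|=X$, we find
$$\ell\{g<g_1\}\le2Xg_1+O(X^{-\delta/m})=O(1/n),$$
$$\int_{\{g<g_1\}}|x|^rh\le2(Xg_1)^m+O(X^{-\delta})=O(n^{-m}).$$
The interval $\{g>n\}$ has length at most $n^{-m}$, moment at most $n^{-mr}$ and $\ell$-measure at most $n^{-r}$. Hence $\ell(E)=L-O(1/n)$ and $W_E=O(n^{-m})$.

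The second inequality in (12) now gives $n^rD_n\ge C_0-O(\log n/n)$. If $2nt_n\ge L$, then $W_E/\varepsilon_n=O(1)$, and the first inequality gives $n\le L/(2t_n)+O(\log n)$. So in every case $2nt_n\le L+O(\log n/n)$. By (11), we get $n^rD_n^G\le C_0+O(\log n/n)$.

Since $D_n\le D_n^G$, both expansions follow. They imply $D^G_{n+\lceil B\log n\rceil}\le D_n$ for a sufficiently large constant $B$ and all large $n$. ∎

It remains to show that the excess can really be large. The reason is that equal moments force many codepoints into a heavy tail, where they hardly reduce the distortion.

**Lemma 4.4.** *Let $N,i\ge1$ be integers and $R>0$. Assume that*
$$x^mh(x)\le\frac{\varepsilon_N}{20r}\quad\text{for }x\ge R,\qquad\qquad\int_R^\infty x^rh(x)\,dx\ge4i\varepsilon_N .$$
*Assume also that the $N$-level Gersho quantizer has at least $i$ cells $I$ to the left of $R$ with $\sup_Ih\le\frac32\inf_Ih$. Then $D_{N-i+1}<D_N^G$.*

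*Consequently, if for each $N=n,\dots,n+i-1$ these assumptions hold with some $R$, then $K_n\ge i$.*

*Proof.* For $x,c>0$ the difference $x^r-|x-c|^r$ is nonpositive if $x\le c/2$, and is at most $rcx^{r-1}$ otherwise. Since $\int_{c/2}^\infty rcx^{-2}dx=2r$, every interval $I\subset[R,\infty)$ satisfies
$$\int_Ix^rh(x)\,dx\le W(I)+\frac{\varepsilon_N}{10}.\tag{13}$$
So at least $40i/11$ Gersho cells meet $[R,\infty)$, and at least $2i$ are contained in it.

Merge the last $2i$ cells and give them the codepoint $0$. By (13), this raises the distortion by at most $i\varepsilon_N/5$. Next bisect $i$ of the cells in the last assumption, and use the midpoints of the halves as codepoints. The new distortion on such a cell $I$ is at most
$$2^{-r}Q(r)|I|^m\sup_Ih\le\tfrac34Q(r)|I|^m\inf_Ih\le\tfrac34\varepsilon_N .$$
So the bisections lower the distortion by at least $i\varepsilon_N/4$. The resulting quantizer has at most $N-i+1$ levels and distortion less than $D_N^G$.

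For the last assertion, note that $D_n\le D_{N-i+1}$ if $N\le n+i-1$. ∎

**Theorem 4.5.** *Let $r>1$.*

*(a) If $h$ is proportional to $x^{-\alpha}$ on $(1,\infty)$, with $\alpha>r+1$, then for all large $n$*
$$K_n\ge\Big\lfloor\frac1{80r(\alpha-r-1)}\Big\rfloor .$$

*(b) Let $(b_n)$ be positive integers with $b_n=o(n)$. There is a continuous nonincreasing density on $[0,\infty)$, with finite $r$-th moment and $C_0<\infty$, such that for infinitely many $n$*
$$K_n\ge b_n\qquad\text{and}\qquad n^rD_n^G\le C_0\Big(1-\frac{b_n}n\Big).$$
*If $b_n=\lceil\log n\rceil$ for $n\ge 2$, the density can be chosen to satisfy (1).*

The densities in (b) are weakly unimodal. Hence the rate asked for in [10, Remark 4.7] fails in that class. For unimodal densities satisfying (1), it holds and is best possible.

*Proof.* (a) Take $h(x)=x^{-\alpha}$. By superadditivity, $\varepsilon_N\le D_1/N\to0$. Define $R$ by $R^{m-\alpha}=\varepsilon_N/(20r)$. Then $R\to\infty$, and for large $N$
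$$\int_R^\infty x^rh=\frac{\varepsilon_N}{20r(\alpha-m)}.$$
The number of Gersho cells in $(1,(3/2)^{1/\alpha})$ tends to infinity. The assertion now follows from Lemma 4.4.

(b) We may assume $b_n\ge\log n$. We proceed in four steps.

1. Construction of the density.

Fix $\gamma\in(0,1)$ and then $B$ such that
$$(4\gamma)^m\le\frac1{10rm},\qquad m(2\gamma)^r\le\frac12,\qquad B\ge4\Big(\frac3\gamma\Big)^m,\qquad\gamma B\ge66 .$$
Put $u_1=1$. Recursively choose increasing integers $n_j\ge e^{u_j}$ with $(Bb_{n_j}+1)/n_j\le2^{-j}$, and put $u_{j+1}=u_j+Bb_{n_j}+1$.

Let $\varphi$ be the continuous function on $[0,\infty)$ which has $\varphi(0)=1$, equals $\gamma/n_j$ on $[u_j,u_{j+1}-1]$, and is affine on the remaining intervals. It is nonincreasing, and $\int\varphi\le2$. Define the unnormalized density $h=g^m$ by
$$g(x)=1\quad(0\le x\le1),\qquad g(x)=\frac{\varphi(\log x)}x\quad(x\ge1).$$
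Then $L=1+\int\varphi\le3$ and $\int_1^\infty x^rh=\int\varphi^m<\infty$.

We claim that for all $N$,
$$\frac1{2N}\le t_N\le\frac3N .\tag{14}$$
The lower bound holds because some Gersho cell meets $[0,1]$ in an interval of length at least $1/N$. For the upper bound, note that $(x-a)g(x)\le\ell([a,x])$ for $0\le a<x$. Using the left endpoint as codepoint, we get $W(I)\le\ell(I)^m/m$. Some cell has $\ell(I)\le3/N$, and (14) follows.

In steps 2 and 3, let $n=n_j$ with $j$ large, and put $R=e^{u_j}\le n$.

2. We show that $K_n\ge b_n$.

Let $n\le N\le2n$. By (14) and the choice of $\gamma$ and $B$,
$$x^mh(x)\le(\gamma/n)^m\le\frac{\varepsilon_N}{20r}\quad(x\ge R),\qquad\int_R^\infty x^rh\ge Bb_n(\gamma/n)^m\ge4b_n\varepsilon_N .$$
Each cell meets $[0,1]$ in length at most $2t_N\le6/N$. So at least $N/6-1\ge b_n$ cells lie in $[0,1]$. Now Lemma 4.4 applies with $i=b_n$.

3. We estimate $D_n^G$.

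Apply Lemma 4.2 with $g_1=g(R)=\gamma/(nR)$ and $g_2=1$. Then $E=(0,R]$ and $V+4\le5\log n\le5b_n$. Put $\ell'=L-\ell(E)=\int_{u_j}^\infty\varphi$. We have
$$\ell'\ge\gamma Bb_n/n,\qquad W_E\le\int_{u_j}^\infty\varphi^m\le(\gamma/n)^r\ell'.$$
Multiplying the first inequality in (12) by $2t_n$ and using (14), we obtain
$$2nt_n\le L-\ell'+\frac{30b_n}n+m(2\gamma)^r\ell'\le L-\frac{3b_n}n\le L\Big(1-\frac{b_n}n\Big).$$
By (11), this gives $n^rD_n^G\le C_0(1-b_n/n)$.

4. The moment condition.

Let $b_n=\lceil\log n\rceil$ and $\delta=1/(B+2)$. For large $j$ we have $u_{j+1}\le(B+2)\log n_j$. Hence
$$\int_{u_j}^{u_{j+1}}e^{\delta u}\varphi(u)^m\,du\le\delta^{-1}n_j^{-r}.$$
These terms are summable, so $\int_1^\infty x^{r+\delta}h=\int_0^\infty e^{\delta u}\varphi(u)^m\,du<\infty$. ∎

## 5. Concluding remarks

**Remark 5.1.** Let $h$ be log-concave, and let $e_1,\dots,e_n$ be the cell distortions of an arbitrary $n$-level quantizer. By Theorem 3.3 and Jensen's inequality,
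$$(n+1)F(\varepsilon_{n+1})\le\sum_{i=1}^nF(e_i)$$
for every convex nondecreasing $F$ with $F(0)=0$. So the single $(n+1)$-level Gersho quantizer is at least as good as every $n$-level quantizer for all these criteria simultaneously.

**Remark 5.2.** The monotonicity of $D_n^G$ fails for general non-atomic distributions, the setting of [10, Section 2]. Take Lebesgue measure on $[0,1]\cup[B,B+1]$ and let $B\to\infty$. Then $\varepsilon_2=Q(r)$. A cell of moment at most $Q(r)$ meets one of the two intervals in length $o(1)$. If three such cells cover the support, then one of them contains all but $o(1)$ of one of the intervals. Hence $\liminf\varepsilon_3\ge Q(r)$, and $D_3^G>D_2^G$ for large $B$.

**Remark 5.3.** One may ask for the infimum of all $\tau$ such that (7) holds for all log-concave densities with $n-k-\tau$ in place of $n-k-1$. Theorem 3.3 shows that it is at most $1$. Proposition 3.4 shows that it is positive for $r=2$. We have not determined its value.

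**Remark 5.4.** Our proofs use the order of the real line. We do not know whether there is a constant $C$, depending only on $r$, such that for every log-concave density in every dimension some quantizer with at most $Cn$ convex cells of equal moment is as good as the optimal $n$-level quantizer.
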